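# Under Multiplicative Noise, Covariance Matrix Adaptation Misses the Optimum Almost Surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative noise vanishes at the optimum, and evolution strategies (ES) with an idealized step-size can converge linearly in its presence. We show that this does not carry over to covariance matrix adaptation. For every positive noise strength, every dimension and every population size, the CMA-ES with both evolution paths and with rank-one, rank-$\mu$ and active updates converges almost surely to a non-optimal point. Its optional stalling rule is covered in large dimension. The result holds on the sphere and on all smooth strongly convex functions with optimal value zero. The exponential update of xNES, which does not shrink under random selection, also stays away from the optimum almost surely. For xNES and the rank-$\mu$ update with a small learning rate, we then determine the exact leading-order inflation of the covariance matrix that restores almost sure convergence under log-normal noise. Above this threshold, convergence is global and linear on all positive definite quadratics, at a rate independent of the Hessian.

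**Keywords:** Evolution Strategy · CMA-ES · Multiplicative Noise · Premature Convergence · Linear Convergence.

## 1 Introduction

The error of a measurement or a simulation is often proportional to the measured value. Such an evaluation is modelled by $\tilde f(x,\eta)=f(x)\eta$, where $f:\mathbb R^d\to[0,\infty)$ has optimal value $0$ and $\eta$ is drawn anew at each call. Two standard choices, with noise strength $\sigma_\varepsilon>0$, are the log-normal and the first-order model,

$$\eta=\exp\Big(\frac{\sigma_\varepsilon}{d}\mathcal N(0,1)\Big)\qquad\text{and}\qquad \eta=1+\frac{\sigma_\varepsilon}{d}\mathcal N(0,1).\tag{1}$$

Because this noise fades together with $f$, one expects an ES to keep its linear convergence as long as $\sigma_\varepsilon$ is moderate.

The available theory supports this expectation. Arnold and Beyer [2] predict positive progress for cumulative step-size adaptation in a large-dimension approximation. In finite dimension, Jebalia, Auger and Hansen [15] treat the $(1+1)$-ES. Jungeilges, Chotard and Auger [16] treat the $(\mu/\mu_w,\lambda)$-ES under both models (1). These two works sample isotropically, with a step-size proportional to the unknown distance to the optimum. The authors of [16] ask for an extension to practical adaptation mechanisms. They point to the Markov chain framework in which Gissler [9] proved linear convergence of the noiseless CMA-ES on ellipsoidal functions. Uchida, Nishihara and Shirakawa [19] show that multiplicative noise can displace the maximizer of the expected rank-based utility, and propose adaptive reevaluation. To our knowledge, no earlier theorem decides whether an ES with covariance adaptation converges under (1).

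We answer this question with three results.

- The CMA-ES converges almost surely to a non-optimal point, however weak the noise. The expected number of correct digits it ever gains is at most polynomial in the inverse noise strength (Theorem 1).
- For $d\ge2$, xNES and the pure rank-$\mu$ update almost surely stay at a positive distance from the optimum (Theorem 2). Both negative results survive a small inflation of the sampling distribution at each iteration.
- For the latter two algorithms with a small learning rate $c$, the critical inflation rate is $(\beta^\star+o(1))c^2$, where $\beta^\star$ is explicit and independent of the noise strength. Above it, they converge linearly on positive definite quadratics under log-normal noise (Theorem 3).

The starting point is a result of [16]: log-normal noise of infinite strength makes the ranking uniform. An adaptive algorithm can produce this situation at any finite noise strength, by making its distribution thin in some or all directions. We show that it eventually does so and never recovers.

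Several ingredients have precedents. Beyer and Arnold [5] warned that cumulative step-size adaptation can stagnate under heavy noise, and Rudolph [18] proved premature convergence with positive probability on a multimodal function. The collapse of a Gaussian fitted repeatedly to its own samples is known, see [3]; Lemma 2 extends it to evolution paths. Gissler [10] couples a noiseless ES for all times with a simpler process, as we do in Section 3. The mechanism of Section 4 is related to Furstenberg's theory of random matrix products [8]. Variance scaling [13] and small updates of the mean [4] are established remedies against premature convergence and noise.

Section 2 defines the algorithms and collects properties of the noisy ranking. Sections 3 and 4 prove the two negative results, and Section 5 establishes the threshold.

## 2 Covariance Matrix Adaptation with Multiplicative Noise

We place the optimum at the origin and assume the following throughout.

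**(F)** $f=g^\alpha$ with $\alpha>0$, where $g$ is Lipschitz, $g(0)=0$, and $g(x)\ge g_0\|x\|$ for some $g_0>0$.

**(N)** $\ln|\eta|$ has a density bounded by $1/\tau$ for some $\tau\in(0,1]$, and $\eta$ gives positive probability to every open interval of $(0,\infty)$.

The letter $K$ denotes a positive constant that may change from line to line and never depends on the state of the algorithm. Matrix norms are operator norms. The vector $N\sim\mathcal N(0,I_d)$ is independent of everything else, and $\chi_d=\mathbb E\|N\|$.

Assumption (F) requires no convexity. It holds for every strongly convex function with Lipschitz gradient and minimum $f(0)=0$, since $\|\nabla f\|^2\le Kf$ makes $\sqrt f$ Lipschitz. It implies

$$|\ln f(x)-\ln f(y)|\le K\,\frac{\|x-y\|}{\min(\|x\|,\|y\|)}.\tag{2}$$

Both models (1) satisfy (N) with $\tau=\frac12\min(1,\sigma_\varepsilon/d)$.

At iteration $t$, an algorithm holds a mean $X_t$, with $X_0\neq0$, and a symmetric positive definite matrix $A_t$. It draws $\lambda\ge2$ independent standard normal vectors $U^i_{t+1}$ and independent copies $\eta^i_{t+1}$ of $\eta$. The permutation $s$ sorts the values $f(X_t+A_tU^i_{t+1})\eta^i_{t+1}$ increasingly. We write

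$$V^i_{t+1}=U^{s(i)}_{t+1},\qquad Q_{t+1}=1+\sum_{i=1}^\lambda\|U^i_{t+1}\|^2 .$$

In statements about one iteration, we drop the time index, condition on the current state, mark the next state with a prime, and write $\Delta$ for increments.

**The CMA-ES.** We follow [14]. Let $w_1\ge\dots\ge w_\mu>0\ge w_{\mu+1}\ge\dots\ge w_\lambda$ with $\sum_{i\le\mu}w_i=1$, and let $\mu_w=1/\sum_{i\le\mu}w_i^2$. Put $Z=\sqrt{\mu_w}\sum_{i\le\mu}w_iV^i$, so that $\|Z\|^2\le Q-1$. Put $\tilde V^i=V^i$ for $i\le\mu$ and $\tilde V^i=\sqrt d\,V^i/\|V^i\|$ otherwise. With $A=\sigma C^{1/2}$, $a=c_c(2-c_c)$ and evolution paths $p_0=q_0=0$, the update is

$$\begin{aligned}
X'&=X+c_m\mu_w^{-1/2}AZ,\\
p'&=(1-c_\sigma)p+\sqrt{c_\sigma(2-c_\sigma)}\,Z,\\
\sigma'&=\sigma\exp\Big(b+\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p'\|}{\chi_d}-1\Big)\Big),\\
q'&=(1-c_c)q+h\sqrt a\,C^{1/2}Z,\\
C'&=\big(1-c_1+(1-h)ac_1\big)C+c_1q'q'^\top+c_\mu C^{1/2}\sum_{i=1}^\lambda w_i\big(\tilde V^i\tilde V^{i\top}-I_d\big)C^{1/2}.
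\end{aligned}\tag{3}$$

The inflation rate $b$ is zero in the standard algorithm. Theoretical work such as [11] takes $h=1$. We also allow the *stalling rule* $h_t=\mathbb 1\{\|p_t\|<\rho_t\}$, where $0<\rho_t\uparrow\rho<\infty$.

The parameters satisfy $c_m,d_\sigma>0$, $c_\sigma,c_c\in(0,1]$, $c_1,c_\mu\ge0$ and $c_1+c_\mu>0$. With $W=\sum_{i>\mu}|w_i|$, we require

$$c_\mu W\le c_1+c_\mu,\qquad \kappa_0:=1-c_1-c_\mu-(d-1)c_\mu W>0.\tag{4}$$

If $c_1+c_\mu<1$, this holds for $W=0$ and for the negative weights of [14]. It gives $C'\succeq\kappa_0C+c_1q'q'^\top$. Hence every state of a run satisfies $c_1qq^\top\preceq C$, and we consider only such states.

**Natural gradient updates.** Here $A=C^{1/2}$, and the weights satisfy $w_1\ge\dots\ge w_\lambda$, $w_1>w_\lambda$ and $\sum_iw_i\ge0$. With $\bar V=\sum_iw_iV^i$ and $G=\sum_iw_i(V^iV^{i\top}-I_d)$, the update is

$$X'=X+c_mA\bar V,\qquad C'=e^{2b}A\,\phi(cG)\,A,\qquad c_m,c>0.\tag{5}$$

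For $b=0$, the choice $\phi=\exp$ is xNES [12] with a common learning rate for step-size and shape. The choice $\phi(x)=1+x$ is the pure rank-$\mu$ update, for which we require $w_\lambda\ge0$ and $c\sum_iw_i<1$. In both cases $\|\ln\phi(cG)\|\le KcQ$, with $K$ bounded as $c\to0$. The law of $(X_t,C_t)_t$ does not depend on which square root of $C_t$ is used.

**Lemma 1.** *The following hold uniformly in the state. The constant in (b) is universal.*

*(a) If $V^\circ$ is any random reordering of $U$ and $\psi\ge0$, then $\mathbb E\psi(V^\circ)\le\lambda!\,\mathbb E\psi(U)$.*

*(b) For a vector $x$ and a matrix $D$, not both zero, $\mathbb P\big(\|x+DN\|\le u\max(\|x\|,\|D\|)\big)\le Ku$ for all $u>0$.*

*(c) For $y,\tilde y\in(0,\infty)^\lambda$, the rankings of $(y_i\eta^i)_i$ and $(\tilde y_i\eta^i)_i$ differ with probability at most $\frac\lambda\tau\sum_i|\ln(y_i/\tilde y_i)|$.*

*(d) For each $\delta>0$ there is $\delta'>0$ such that $\mathbb P(U\in O)\ge\delta$ implies $\mathbb P(V\in O)\ge\delta'$ for all Borel sets $O$.*

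*Proof.* For (a), bound $\psi(V^\circ)$ by the sum of $\psi$ over all reorderings of $U$.

For (b), we may assume $u\le1/2$. If $\|D\|\ge\|x\|$, project on a leading left singular vector of $D$; the projection has density at most $1/\|D\|$. Otherwise project on $x/\|x\|$. A normal law with mean $\|x\|$ has density at most $K/\|x\|$ on $[-\|x\|/2,\|x\|/2]$, whatever its variance.

For (c), the order of $i$ and $j$ can differ only if $\ln|\eta^i|-\ln|\eta^j|$ lies between $\ln(y_j/y_i)$ and $\ln(\tilde y_j/\tilde y_i)$. Apply (N) and sum over pairs.

For (d), $V$ has density $\lambda!\,\pi(u)$ with respect to the law of $U$, where
$$\pi(u)=\mathbb P\big(f(X+Au^1)\eta^1<\dots<f(X+Au^\lambda)\eta^\lambda\big).$$
By (F) and (b), there is $R=R(\delta)$ such that all ratios of the $f$-values are at most $R$, outside an event of probability $\delta/2$. Outside that event, $\pi\ge\mathbb P(0<R\eta^i<\eta^{i+1}\text{ for all }i<\lambda)>0$. □

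## 3 When the Distribution Vanishes: Premature Convergence of the CMA-ES

Define

$$\gamma=\frac{a^2}{10}\Big(c_1+\frac{c_\mu}{\mu_w}\Big)^2,\qquad \gamma_h=\frac12\,\mathbb P(\|N\|\ge\rho)\,\ln\Big(1+\frac1{a\kappa_0}\Big),\tag{6}$$

with $\gamma_h=0$ if the stalling rule is not used. In this section, no constant depends on the law of the noise.

**Theorem 1.** *Consider the CMA-ES (3) under (F), (N) and (4), with $b<\min(\gamma-\gamma_h,\ c_\sigma/d_\sigma)$. From every initial state, almost surely, $A_t\to0$ geometrically and $X_t$ converges to a point $X_\infty$ with $f(X_\infty)>0$.*

*Moreover, there is a random time $T$ after which every ranking equals the ranking of the noise variables alone, and*

$$\mathbb E\,T\le K\tau^{-\theta},\qquad \mathbb E\ln\frac{\|X_0\|}{\inf_t\|X_t\|}\le K\tau^{-\theta}.\tag{7}$$

*The constants $K$ and $\theta$ depend only on $f$, $d$ and the parameters of the algorithm.*

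Without the stalling rule, the standard value $b=0$ always satisfies the hypothesis. With the stalling rule and all default parameters of [14], it does so for all sufficiently large $d$. Indeed, $\rho\ge1.4\chi_d$ makes $\mathbb P(\|N\|\ge\rho)$ exponentially small in $d$, while $a$, $c_1$ and $\kappa_0$ are bounded below by negative powers of $d$.

We first identify a quantity that is conserved on average. Let
$$k=\frac{c_1(1-a)}{a},\qquad M=C+kqq^\top,\qquad S=\sigma\sqrt{\operatorname{tr}M}.$$
Then $C\preceq M\preceq C/a$, so $\|A\|\le S\le K\|A\|$. Fix a unit vector $v$, and put $m=v^\top Mv$, $n=v^\top Cv$, $e=C^{1/2}v/\sqrt n$ and

$$\zeta=e^\top Z,\qquad \Xi=c_1(\zeta^2-1)+c_\mu\sum_iw_i\big((e^\top\tilde V^i)^2-1\big).$$

From (3) and $c_1+k=c_1/a$,

$$m'=n(1+\Xi-c_1\zeta^2)+(1-h)ac_1n+\frac{c_1}{a}\Big(\sqrt{1-a}\;v^\top q+h\sqrt{an}\,\zeta\Big)^2 .\tag{8}$$

For $h=1$, the right-hand side equals $mJ$, where
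$$J=1+x_1\Xi+x_2\zeta,\qquad x_1=\frac nm\in[a,1],\qquad x_2=\frac{2\sqrt{c_1kn}\;v^\top q}{m}\in[-1,1].$$
The first term of (8) is at least $\kappa_0n$, so $J\ge a\kappa_0$. For $h=0$, the right-hand side of (8) is at most $mJ+m$. In both cases,

$$m'\le mJ\Big(1+\frac1{a\kappa_0}\Big)^{1-h}.\tag{9}$$

We call *neutral* the run that ranks the candidates by the $\eta^i$ alone. In that run the $V^i_t$ are independent standard normal vectors. Below, a run may start at any iteration, and time is counted from there. The constants do not depend on the starting iteration, because $\rho_t$ is nondecreasing.

**Lemma 2.** *Let $b<\gamma-\gamma_h$ and $R_0>0$. There are $\epsilon,\vartheta\in(0,1)$ and $K$ such that every neutral run with $\|p_0\|\le R_0$ satisfies $\mathbb E(S_t/S_0)^\epsilon\le K\vartheta^t$.*

*Proof.* In the neutral run $\mathbb E\Xi=0$. The symmetry $V\mapsto-V$ preserves $\Xi$ and changes the sign of $\zeta$. With $Y=1+x_1\Xi$, concavity gives
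$$\mathbb E\sqrt J\le\mathbb E\sqrt Y=1-\tfrac12\mathbb E(\sqrt Y-1)^2\le1-\tfrac18a^2(\mathbb E|\Xi|)^2 .$$
The last step is the Cauchy–Schwarz inequality with $\mathbb E(\sqrt Y+1)^2\le4$. Furthermore,
$$\mathbb E(\Xi\mid\zeta)=\Big(c_1+c_\mu\mu_w\sum_{i\le\mu}w_i^3\Big)(\zeta^2-1).$$
Since $\sum_{i\le\mu}w_i^3\ge\mu_w^{-2}$ and $\mathbb E|\zeta^2-1|>0.96$, we obtain $\mathbb E\sqrt J\le e^{-\gamma}$.

Let
$$\Gamma(p)=b+\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p\|}{\chi_d}-1\Big)+\frac12\ln\Big(1+\frac1{a\kappa_0}\Big)\psi(\|p\|).$$
Without the stalling rule, $\psi=0$. With it, $\psi$ is a Lipschitz function with values in $[0,1]$ that equals $1$ on a neighbourhood of $[\rho,\infty)$. We can choose it so that $\bar\Gamma:=\mathbb E\Gamma(N)<\gamma$. Then $1-h_t\le\psi(\|p_t\|)$ except at a bounded number of iterations. With $\Sigma_t=\sum_{j=1}^t\Gamma(p_j)$, (9) yields
$$\sigma_t\sqrt{m_t}\le KS_0\,e^{\Sigma_t}\prod_{j=1}^t\sqrt{J_j}.$$

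The vector $p_j+(1-c_\sigma)^j(N-p_0)$ is standard normal, so $\mathbb E\Sigma_t\le t\bar\Gamma+K$. Also, $\Sigma_t$ is a $K\sqrt t$-Lipschitz function of the standard normal vector $(Z_1,\dots,Z_t)$. An $\ell$-Lipschitz function $\Sigma$ of such a vector satisfies $\ln\mathbb Ee^{x(\Sigma-\mathbb E\Sigma)}\le x^2\ell^2/2$ [6, Theorem 5.5]. For $\epsilon\le1/2$, the Cauchy–Schwarz and Jensen inequalities therefore give
$$\mathbb E\big(\sigma_t\sqrt{m_t}/S_0\big)^\epsilon\le K\exp\big(\epsilon t(\bar\Gamma-\gamma+K\epsilon)\big).$$
Take $\epsilon$ small and sum over the coordinate vectors $v$. □

*Proof of Theorem 1.* Whatever the ranking, $\|p'\|\le(1-c_\sigma)\|p\|+\sqrt Q$. With $K_0=\sqrt{\mathbb EQ}/c_\sigma$, this gives

$$\big(\mathbb E\|p_t\|^2\big)^{1/2}\le(1-c_\sigma)\|p_0\|+K_0\qquad(t\ge1).\tag{10}$$

Let $R_0=(K_0+1)/c_\sigma$. Let $\mathcal T$ be the set of states with $\|p\|\le R_0$ and $S\le\epsilon_0\tau\|X\|$, where $\epsilon_0$ is chosen in the first step.

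*Step 1: from $\mathcal T$, the run stays neutral forever with probability at least $1/2$.* Start in $\mathcal T$, and put $\vartheta_1=\vartheta^{1/(1+\epsilon)}$. Let $\nu$ be the first time $t+1$ at which $S_t\sqrt{Q_{t+1}}>K_1\vartheta_1^tS_0$, or at which the ranking differs from that of $\eta_{t+1}$.

On $\{\nu>t\}$, the run agrees up to time $t$ with the neutral run driven by the same variables. By Lemma 2 and Markov's inequality, the first cause produces $\nu=t+1$ with probability at most $KK_1^{-\epsilon}\vartheta_1^t$.

Suppose that $\nu>t$ and that the first cause does not occur. This event is independent of $\eta_{t+1}$. On it, $X_t$ and all candidates lie within $(1+c_m)K_1S_0/(1-\vartheta_1)$ of $X_0$, which is at most $\|X_0\|/2$ for small $\epsilon_0$. By (2) and Lemma 1(c) with $\tilde y_i=f(X_t)$, the second cause has probability at most $KK_1\epsilon_0\vartheta_1^t$. Choosing $K_1$ large and then $\epsilon_0$ small, we get

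$$\mathbb P(\nu=t+1)\le\tfrac12(1-\vartheta_1)\vartheta_1^t.\tag{11}$$

Thus $\mathbb P(\nu=\infty)\ge1/2$. On this event, $S_t\to0$ geometrically, $X_t$ converges, and $\|X_t\|\ge\|X_0\|/2$ for all $t$.

*Step 2: entering $\mathcal T$.* Start from any state with $\|p_0\|\le R_0$. By Lemma 1(a,b), with probability at least $1/2$ we have $Q_1\le K$ and $\|X_1\|\ge S_0/K$. Then $\|p_1\|\le K$ and $S_1\le K\|X_1\|$.

Suppose in addition that $\sum_i\|U_t^i\|^2\le\delta^2$ for $t=2,\dots,\ell$, with $\delta$ small. Whatever the rankings, these iterations satisfy
$$\|p_t\|\le K(1-c_\sigma)^{t-1}+\delta/c_\sigma ,$$
so $h_t=0$ only a bounded number of times. By (4), they also satisfy $\Xi\le\delta^2$, and hence $J\le1+2\delta$. Therefore
$$S_t\le KS_1\exp\big((b-c_\sigma/d_\sigma+K\delta)(t-1)\big),$$
with $K$ independent of $\delta$. For small $\delta$ this decays geometrically, and the mean moves by at most $K\delta S_1\le\|X_1\|/2$ in total.

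Fix such a $\delta$. For $\ell=\lceil K(1+\ln(1/\tau))\rceil$, the state at time $\ell$ then lies in $\mathcal T$. Each of the $\ell-1$ conditions on $U_t$ has a fixed positive probability. The whole event therefore has probability at least $\pi_0=\tau^{\theta_0}/K$ for some $\theta_0>0$.

Now observe an arbitrary run at the multiples of $\ell$. Outside $\mathcal T$, the nonnegative function $\|p\|+(K_0+1)\pi_0^{-1}\mathbb 1_{\mathcal T^c}$ decreases by at least $1$ in expectation. This follows from (10) if $\|p\|>R_0$, and from (10) and the previous paragraph otherwise. By optional stopping, the expected hitting time of $\mathcal T$ is at most $K\tau^{-\theta}(1+\|p_0\|)$, with $\theta=\theta_0+1$.

*Step 3: repeated attempts.* Begin an attempt as in Step 1 when the run first hits $\mathcal T$. If $\nu<\infty$, begin a new one at the first visit to $\mathcal T$ from time $\nu$ on, and so forth. The $j$-th attempt takes place with probability at most $2^{1-j}$. Given that it does, the expected time until the next attempt, counted as zero if there is none, is at most
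$$\sum_{t\ge1}\mathbb E\Big[\mathbb 1_{\{\nu=t\}}\big(t+K\tau^{-\theta}(1+\|p_t\|)\big)\Big]\le K\tau^{-\theta},$$
by (10), (11) and the Cauchy–Schwarz inequality. Let $T$ be the start of the last attempt. Then $\mathbb ET\le K\tau^{-\theta}$, and Step 1 gives the almost sure statements.

Finally, let $D_t=\ln^+(\|X_t\|/\|X_{t+1}\|)$. By Lemma 1(a,b), the conditional probability of $D_t>x$ is at most $Ke^{-x}$. Hence $\exp\big(\frac12\sum_{t<n}(D_t-K)\big)$ is a supermartingale for $K$ large. The maximal inequality gives $\mathbb E\sup_n\sum_{t<n}(D_t-K)\le2$, so $\mathbb E\sum_{t<T}D_t\le K\,\mathbb ET+2$. Since $\|X_t\|\ge\|X_T\|/2$ for $t\ge T$, this proves (7). □

In particular, $\|X_t\|/\|A_t\|\to\infty$ almost surely. The normalized Markov chain on which the noiseless analysis [9, 11] rests thus escapes to infinity as soon as noise is present.

The theorem concerns unlimited precision. When $\tau$ is small, the bounds (7) are large, and a run may well reach machine precision before it stalls.

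## 4 When Shrinking Is Removed: Natural Gradient Updates Lose the Optimum

Lemma 2 exploits that the CMA-ES is unbiased in the covariance matrix and not in its logarithm. One may hope to repair this with the exponential update, for which $\ln\det C_t$ is a martingale in the neutral run when $b=0$. The next theorem shows that this does not help.

Let $z=A^{-1}X$, so that $\|z\|$ is the Mahalanobis distance between the mean and the optimum. Let $\hat z=z/\|z\|$ and $L=\ln(1+\|z\|^2)$. By Lemma 1(a), almost surely $z_t\ne0$ for all $t$. From now on, constants may depend on the law of the noise.

**Theorem 2.** *Consider the update (5) under (F) and (N), with $d\ge2$. There is $b_0>0$, depending only on $d$, $c$, $\phi$ and the weights, such that for all $b<b_0$ and every initial state, almost surely*
$$\liminf_{t\to\infty}\frac1t\ln\|z_t\|>0\qquad\text{and}\qquad\inf_tf(X_t)>0 .$$

The long axes of the distribution may now remain under selection forever, so we cannot couple with a neutral run. Instead we isolate a subspace that selection does not see.

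**Lemma 3.** *Let $\epsilon=\|z\|^{-1/2}\le1/2$. There are an orthogonal projection $\Pi$ and a unit vector $e=\Pi e$, both determined by the state, and a reordering $V^\circ$ of $U$, such that*

$$\|\hat z-e\|\le2\epsilon,\qquad\|A^{-1}(I_d-\Pi)\|\le\epsilon\|A^{-1}\|,\qquad\mathbb P(V\ne V^\circ)\le K\sqrt\epsilon.\tag{12}$$

*The vectors $\Pi V^{\circ i}$ are independent and standard normal in the range of $\Pi$, and they are independent of $((I_d-\Pi)V^{\circ i})_i$.*

*Proof.* Let $\Pi$ project on the eigenspaces of $A$ with eigenvalue at most $\epsilon\|X\|$. Then $\|A^{-1}(I_d-\Pi)\|\le1/(\epsilon\|X\|)$. Since $\|A^{-1}\|\|X\|\ge\epsilon^{-2}$, this gives the second bound. It also gives $\|(I_d-\Pi)z\|\le\epsilon\|z\|$, and hence the first bound with $e=\Pi z/\|\Pi z\|$.

Define $V^\circ$ by ranking the values $f(X+A(I_d-\Pi)U^i)\eta^i$. This ranking does not involve $(\Pi U^i)_i$, which proves the last sentence of the lemma.

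The $i$-th modified candidate lies within $\epsilon\|X\|\|U^i\|$ of the true one. By Lemma 1(b), all true and modified candidates have norm at least $\sqrt\epsilon\|X\|$, outside an event of probability $K\sqrt\epsilon$. By (2), their values of $\ln f$ then differ by at most $K\sqrt\epsilon\|U^i\|$. Lemma 1(c) gives the third bound. □

Growth of $\|z_t\|$ does not by itself exclude $X_t\to0$. To exclude it, we use

$$H=\mathbb E_N\Big[\Big(\frac{\|A^{-1}N\|}{|z^\top N|}\Big)^{1/8}\Big].$$

The ratio is the inverse distance from the optimum to the random hyperplane through $X$ with normal $A^{-1}N\sim\mathcal N(0,C^{-1})$. We have $\|A^{-1}\||v^\top N|\le\|A^{-1}N\|\le\|A^{-1}\|\|N\|$ for a leading eigenvector $v$ of $A^{-1}$. Consequently, with $K$ depending only on $d$,

$$H\ge\|X\|^{-1/8},\qquad \frac1K\le H\Big(\frac{\|z\|}{\|A^{-1}\|}\Big)^{1/8}\le K.\tag{13}$$

**Proposition 1.** *For the update (5) with $d\ge2$ and any $b$, we have $\mathbb EH'\le(1+K\|z\|^{-1/16})H$. Hence $\inf_t\|X_t\|>0$ almost surely on the event $\{\liminf_tL_t/t>0\}$.*

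*Proof.* Let $B=\phi(cG)^{-1/2}$. Given the new state, $e^{-b}A^{-1}BN$ has covariance $C'^{-1}$. Put
$$\omega=\frac{BN}{\|BN\|},\qquad D=\frac{A^{-1}}{\|A^{-1}\|},\qquad y=\hat z+\frac{c_m\bar V}{\|z\|},\qquad \Psi=\Big(\frac{\|D\omega\|}{|y^\top\omega|}\Big)^{1/8}.$$
Then $\mathbb EH'=(\|A^{-1}\|/\|z\|)^{1/8}\,\mathbb E\Psi$.

If $V$ is replaced by $U$, rotating $U$ and $N$ together rotates $\omega$ and preserves $\bar V^\top\omega$. In that case $\omega$ is uniform on the sphere and independent of $\bar V^\top\omega$. For $d\ge2$, a coordinate of a uniform unit vector falls in a given interval of length $2u$ with probability at most $K\sqrt u$. By Lemma 1(a), the true variables therefore satisfy $\mathbb P(|y^\top\omega|\le u)\le K\sqrt u$. Thus $\mathbb E\Psi^2\le K$. By (13), this proves the inequality when $\|z\|$ is bounded.

Now let $\epsilon=\|z\|^{-1/2}$ be small. Define $\omega^\circ$ like $\omega$, but from $V^\circ$, and let
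$$\Psi^\circ=\big(\|D\Pi\omega^\circ\|/|e^\top\omega^\circ|\big)^{1/8}.$$
As before, $\mathbb P(|e^\top\omega^\circ|\le u)\le K\sqrt u$ and $\mathbb E(\Psi^\circ)^2\le K$. Outside an event of probability $K\epsilon^{1/4}$, we have
$$V=V^\circ,\qquad c_m\|\bar V\|\le1/\epsilon,\qquad|e^\top\omega^\circ|\ge\sqrt\epsilon .$$
In that case (12) gives $\|y-e\|\le3\epsilon$ and $\|D-D\Pi\|\le\epsilon$, so $|\Psi-\Psi^\circ|\le K\epsilon^{1/8}|e^\top\omega^\circ|^{-1/8}$. Applying the Cauchy–Schwarz inequality on the exceptional event, we get $\mathbb E|\Psi-\Psi^\circ|\le K\epsilon^{1/8}$.

By Lemma 3, the law of $(V^\circ,N)$ is invariant under orthogonal maps that fix the kernel of $\Pi$ pointwise. So the direction of $\Pi\omega^\circ$ is uniform in the range of $\Pi$. Since $\Psi^\circ$ depends only on this direction,
$$\mathbb E\Psi^\circ=\mathbb E\big(\|D\Pi N\|/|e^\top N|\big)^{1/8}.$$
The previous paragraph, applied with $B=I_d$ and $c_m=0$, shows that this is within $K\epsilon^{1/8}$ of $H(\|z\|/\|A^{-1}\|)^{1/8}$. Together with (13), the inequality follows.

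Hence $H_t/\prod_{j<t}(1+K\|z_j\|^{-1/16})$ is a nonnegative supermartingale, and it is almost surely bounded. If $\liminf_t L_t/t>0$, the product converges. Then $\sup_tH_t<\infty$, and (13) gives $\inf_t\|X_t\|>0$. □

It remains to show that $L_t$ grows linearly. We use a standard escape estimate.

**Lemma 4.** *Let $(Y_t)$ be an adapted process whose increments, on $\{Y_t\ge R\}$, have conditional mean at least $\delta>0$ and conditional second moment at most $v$. If $Y_0\ge R+4v/\delta$, then with probability at least $1/2$, $Y_t\ge R+\delta t/2$ for all $t$.*

*Proof.* Let $\mathcal M$ be the martingale part of $Y$, stopped when $Y$ first falls below $R$. The Hájek–Rényi inequality for martingales [7] states that $\mathbb P(\exists t:|\mathcal M_t|\ge x_t)\le\sum_t\mathbb E(\mathcal M_t-\mathcal M_{t-1})^2/x_t^2$ for positive nondecreasing $x_t$. For $x_t=4v/\delta+\delta t/2$, the sum is at most $1/2$. On the complementary event, the claim follows by induction on $t$. □

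*Proof of Theorem 2.* For a unit vector $e$, define
$$j(V,e)=\ln\big(e^\top\phi(cG)^{-1}e\big)+c\,e^\top Ge .$$
We have $\|z'\|=e^{-b}\|B(z+c_m\bar V)\|$. Hence $|\Delta L|\le KQ$, and $\Delta L+2b-\ln\|B\hat z\|^2\to0$ as $\|z\|\to\infty$, uniformly for bounded $Q$. The quantity $e^\top Ge$ computed from the $e$ and $V^\circ$ of Lemma 3 has mean zero, so (12) gives $\mathbb E\,\hat z^\top G\hat z\to0$. Therefore, uniformly in the state,

$$\mathbb E\Delta L=\mathbb E\,j(V,\hat z)-2b+o(1)\qquad\text{as }\|z\|\to\infty.\tag{14}$$

Since $\phi\le\exp$, Jensen's inequality in an eigenbasis of $G$ shows that $j\ge0$. The inequality is strict unless $e$ is an eigenvector of $G$. For $d\ge2$ this has probability zero under every fixed ordering of $U$. Thus
$$\mathbb E\,j(V,\hat z)\ge\mathbb E\min_{\pi\in\mathfrak S_\lambda}j\big((U^{\pi(i)})_i,\hat z\big)=:2b_1>0,$$
and $b_1$ does not depend on $\hat z$, by rotation invariance. For $b<b_1$, Lemma 4 applies to $L$. So there is $R$ such that, from any state with $\|z\|\ge R$, the event $\mathcal E=\{\liminf_tL_t/t>0\}$ has probability at least $1/2$.

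To reach such a state, consider the following value of $V$, which we call a *push*. If $w_\lambda<0$, take $V^\lambda=-\hat z$. Otherwise take $V^1=\hat z/2$. In both cases the other $V^i$ are zero. Then $\bar V=a_1\hat z$ and $G\hat z=-a_2\hat z$, where $a_1,a_2>0$ depend only on the weights. Hence

$$\|z'\|\ge e^{ca_2/2-b}\,(\|z\|+c_ma_1).\tag{15}$$

Let $b_0=\min(b_1,ca_2/2)$. The norm $\|z'\|$ is a continuous function of $(z,V)$. For $\|z\|\le R$, it therefore exceeds $\|z\|+c_ma_1/2$ whenever $V$ lies in a ball of fixed radius around the push. By Lemma 1(d), this has probability bounded below.

It follows that the probability of $\mathcal E$ is bounded below uniformly over all initial states. By the Markov property and Lévy's zero–one law, $\mathbb P(\mathcal E)=1$. Proposition 1 completes the proof. □

## 5 Linear Convergence above a Critical Inflation Rate

A remedy must inflate the distribution by a definite amount, since $b_0>0$. We now find this amount for small learning rates. With $\|w\|^2=\sum_iw_i^2$, let

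$$\beta^\star=\frac{d-1}{4}\|w\|^2\quad\text{for }\phi=\exp,\qquad\qquad\beta^\star=\frac d2\|w\|^2\quad\text{for }\phi(x)=1+x.\tag{16}$$

**Theorem 3.** *Let $d\ge2$ and $f(x)=\|\Lambda x\|^2$ with $\Lambda$ invertible. Let the noise be log-normal with any strength $\sigma_\varepsilon>0$, and consider (5) with $c_m=c$. For every positive $\beta\ne\beta^\star$ there are $\kappa>0$ and $c_0\in(0,\kappa/\beta)$, independent of $\Lambda$, such that the following holds for $c\le c_0$ and every initial state.*

*(i) If $\beta>\beta^\star$ and $\beta c^2\le b\le\kappa c$, then almost surely*
$$\limsup_{t\to\infty}\frac1t\ln f(X_t)\le-\kappa b .$$

*(ii) If $\beta<\beta^\star$ and $0\le b\le\beta c^2$, then $\inf_tf(X_t)>0$ with positive probability.*

The process $(\Lambda X_t,\Lambda C_t\Lambda^\top)$ has the law of a run on the sphere, so we assume $\Lambda=I_d$. Define
$$\bar f=\|X\|^2+\operatorname{tr}C,\qquad F=\ln\bar f,\qquad r^2=\frac{4X^\top CX+2\operatorname{tr}C^2}{\bar f^2}\le2 .$$
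Here $\bar f$ is the mean $f$-value of a candidate and $r$ is its relative standard deviation. A Lyapunov function like $\bar f$ was used for noiseless isotropic flows in [1]. In this section, $K$ and the constants in $O(\cdot)$ do not depend on $c$ or $b$.

**Lemma 5.** *For small $c$ and $0\le b\le c$,*

$$\mathbb E\Delta F\le-cr^2/K+K(c^3+b^2/c),\tag{17}$$
$$\mathbb E\Delta L=2(\beta^\star c^2-b)+O(cr^2+c^3+bc),\tag{18}$$
$$\mathbb E\,j(V,\hat z)=2\beta^\star c^2+O(c^2r+c^3).\tag{19}$$

*Proof.* Let $\xi^i=f(X+AU^i)/\bar f-1$. These variables are independent and centered, with variance $r^2$. With $u=e^{-L/2}$, we have

$$|\xi^i|\le KrQ,\qquad\operatorname{tr}C\le Kr\bar f,\qquad u\le Kr.\tag{20}$$

The first two bounds follow from the definition of $r$. The third follows from $\bar f\le\|z\|\sqrt{X^\top CX}+\sqrt{d\operatorname{tr}C^2}$.

*Effect of selection.* The density $\lambda!\,\pi$ from the proof of Lemma 1 is a bounded function of $(\xi^i)_i$. It is smooth near $0$ and equals $1$ at $0$. It is therefore $1+\sum_ik_i\xi^i+O(r^2Q^2)$ for some constants $k_i$. For $|\psi|\le KQ^2$, this gives

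$$\mathbb E\psi(V)=\mathbb E\psi(U)+\sum_ik_i\,\mathbb E[\xi^i\psi(U)]+O(r^2)=\mathbb E\psi(U)+O(r).\tag{21}$$

Let $\Omega(x)$ be the expected weight received by the first candidate, given $\xi^1=x$. Let $\varphi$ be the normal density of $\ln\eta$, and let $Y_{(1)}\le\dots\le Y_{(\lambda-1)}$ be the sorted values $\ln((1+\xi^i)\eta^i)$, $i\ge2$. Then
$$\frac{d\Omega}{dx}=-\frac1{1+x}\sum_{i<\lambda}(w_i-w_{i+1})\,\mathbb E\,\varphi\big(Y_{(i)}-\ln(1+x)\big).$$
By Lemma 1(b) and Markov's inequality, $\ln(1+\xi^i)$ is tight uniformly in the state. So $\Omega$ is decreasing, and its slope is uniformly negative on each compact interval $I\subset(-1,\infty)$.

We have $\mathbb E(\xi^1-\xi^2)^2=2r^2$ and $\mathbb E(\xi^1-\xi^2)^4\le Kr^4$. By tightness and the Cauchy–Schwarz inequality, we can fix $I$ so that $\mathbb E[(\xi^1-\xi^2)^2\,\mathbb 1\{\xi^1,\xi^2\in I\}]\ge r^2$. Hence

$$\mathbb E\sum_iw_i\xi^{s(i)}=\frac\lambda2\,\mathbb E\big[(\Omega(\xi^1)-\Omega(\xi^2))(\xi^1-\xi^2)\big]\le-r^2/K.\tag{22}$$

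*Expansions.* We expand on the event $\{cQ\le\delta\}$, for a small fixed $\delta$. We always have $|\Delta F|,|\Delta L|,|j|\le KcQ$. Outside the event, these quantities and all terms of the expansions are therefore $O(c^3Q^3)$, and they contribute $O(c^3)$ to the expectations.

Since $2X^\top A\bar V+\operatorname{tr}(CG)=\bar f\sum_iw_i\xi^{s(i)}$, the update (5) gives
$$e^{\Delta F}=1+c\sum_iw_i\xi^{s(i)}+O\big((b+c^2)Q^2\operatorname{tr}C/\bar f\big).$$
By (20), (22) and $\ln(1+x)\le x$, we obtain $\mathbb E\Delta F\le-cr^2/K+K(b+c^2)r+Kc^3$. Young's inequality gives (17).

Next put $y=uz$, so that $\|y\|^2=1-u^2$ and
$$e^{\Delta L}=u^2+e^{-2b}(y+cu\bar V)^\top\phi(cG)^{-1}(y+cu\bar V).$$
Write $1/\phi(x)=1-x+\varkappa x^2+O(x^3)$, where $\varkappa=1/2$ for $\phi=\exp$ and $\varkappa=1$ otherwise. Then
$$\begin{aligned}\Delta L={}&c\big(2u\,y^\top\bar V-y^\top Gy\big)+c^2\Big(\varkappa\|Gy\|^2-\tfrac12(y^\top Gy)^2\Big)-2b\\&+O\big((c^2u+cu^2+c^3+bc)Q^3\big).\end{aligned}$$

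By (20) and (21), $u\,\mathbb E\,y^\top\bar V=O(r^2)$. For $\psi=y^\top Gy$ we have $\mathbb E\psi(U)=0$ and
$$\mathbb E[\xi^i\psi(U)]=2w_i\,y^\top Cy/\bar f=2w_iu^2\|X\|^2/\bar f=O(r^2).$$
So the first-order term has mean $O(cr^2)$. By (21), the coefficient of $c^2$ has mean
$$\|w\|^2\big(\varkappa(d+1)\|y\|^2-\|y\|^4\big)+O(r)=2\beta^\star+O(r).$$
Since $c^2r\le cr^2+c^3$, this proves (18). The same computation applied to
$$j(V,\hat z)=c^2\Big(\varkappa\|G\hat z\|^2-\tfrac12(\hat z^\top G\hat z)^2\Big)+O(c^3Q^3)$$
proves (19). □

*Proof of Theorem 3.* (i) Let $\Phi=F+\kappa_1L$. Choose $\kappa_1>0$ so small that the negative term in (17) absorbs $\kappa_1$ times the term $O(cr^2)$ in (18). Then, in every state,
$$\mathbb E\Delta\Phi\le-2\kappa_1(b-\beta^\star c^2)+K(c^3+bc+b^2/c)\le-\kappa_1(1-\beta^\star/\beta)\,b ,$$
provided that $\beta c^2\le b\le\kappa c$ with $\kappa$ and $c$ small. The increments of $\Phi$ have bounded conditional second moments. The strong law for martingales gives $\limsup_t\Phi_t/t\le-\kappa_1(1-\beta^\star/\beta)b$ almost surely. Since $\ln f(X_t)\le\Phi_t$, the claim follows after decreasing $\kappa$.

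(ii) Let $Y=L-\kappa_2(F+16\ln H)$, where $\kappa_2>0$ is fixed below. By (13), $Y\le L$ and

$$Y=L+\kappa_2\ln\|z\|^2-\kappa_2\big(F+\ln\|C^{-1}\|\big)+O(1).\tag{23}$$

By (15), for small $c$ a push increases $\ln\|z\|^2$ by at least $ca_2/2$. It changes $F+\ln\|C^{-1}\|$ by at most $K_2c$, for a constant $K_2$. Take $\kappa_2=a_2/(4K_2)$. Along repeated pushes, the explicit part of (23) then tends to infinity. By its continuity and Lemma 1(d), $Y_t$ exceeds any given level with positive probability.

By Proposition 1 and Jensen's inequality, $\mathbb E\Delta\ln H\le o(1)$ as $\|z\|\to\infty$ with $c$ and $b$ fixed. Combining this with (14), (17) and (19) gives
$$\mathbb E\Delta Y\ge2(\beta^\star-\beta)c^2-K(c^2r+c^3)+\kappa_2cr^2/K-o(1)\ge2(\beta^\star-\beta)c^2-Kc^3-o(1).$$
Fix $c$ small. Since $Y\le L$, this drift is bounded below by a positive constant on $\{Y\ge R\}$ for $R$ large.

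On this set the increments of $Y$ have bounded second moments. By (23), only the lower tail of $\Delta\ln\|z\|$ needs attention, and Lemma 1(a,b) controls it. By Lemma 4, $Y_t$, and hence $L_t$, grows at least linearly with positive probability. Proposition 1 concludes. □

In the potential $\Phi$, selection lowers $F$ whenever the candidates differ noticeably in $f$, and inflation lowers $L$ when they do not. No bound on the condition number of $C_t$ is needed, in contrast with the convergence result of [17] for the noiseless information-geometric iteration. The noise strength determines how small $c$ must be, but it does not enter $\beta^\star$.

## 6 Conclusion

Multiplicative noise leaves the scale invariance of the sphere intact, yet it destroys the convergence of covariance matrix adaptation. Directions in which the distribution is too thin are no longer selected, and the standard updates make them thinner still. In the CMA-ES this ends with the whole distribution collapsing on a non-optimal point. In xNES and the rank-$\mu$ update, the optimum leaves the distribution at an exponential rate and is never approached. For these two algorithms with a small learning rate $c$, multiplying the covariance matrix by $e^{2\beta c^2}$ at each iteration restores almost sure linear convergence on quadratics under log-normal noise if $\beta>\beta^\star$, and does not if $\beta<\beta^\star$.

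Several questions remain open. Theorem 1 does not cover the default stalling rule in small dimension, and we have not determined the best exponent $\theta$ in (7). Between $b_0$ and the critical inflation rate, failure is proved with positive probability only. The rate in Theorem 3 is not quantified in terms of $d$ and $\sigma_\varepsilon$. Finally, it would be useful to find the critical inflation rate of the complete CMA-ES with its default learning rates.
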